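# Nested Counterfactual Identification from Repeated Surrogate Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual quantities are usually inferred from experiments in which each unit takes part once. Correa, Lee and Bareinboim traced the limits of such data to *inconsistent* counterfactual factors, which place one unit in incompatible worlds. We ask what becomes identifiable when the same unit can be run repeatedly, but only under the available surrogate experiments.

First, suppose that any subset of a given set of variables can be manipulated. For large prime-power domains, all nested counterfactuals are then identifiable if and only if a disjoint-paths condition holds. The condition can be tested in polynomial time, and our design uses the optimal number of runs up to a factor equal to the size of the largest c-component. Second, for arbitrary collections of experiments, the same question contains every network coding problem. It is therefore undecidable whether the answer is positive for some domain size. Third, with only two runs per unit, deciding identifiability of a single counterfactual factor is PSPACE-hard at every domain size.

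## 1 Introduction

Questions about mediation, attribution and fairness compare the behavior of one unit under several conditions. They belong to layer 3 of the ladder of causation, which observations (layer 1) and experiments (layer 2) generally leave undetermined [2, 3].

Much is known about which quantities can nevertheless be recovered from a causal diagram. Causal effects have been identified from observations [4], from experiments on all subsets of a manipulable set [5], and from arbitrary collections of experiments [6, 7]. Shpitser and Pearl [8] treated counterfactuals when every experiment is available. Correa, Lee and Bareinboim [1] treated nested counterfactuals and arbitrary experiments. They decompose a query into *counterfactual factors* (ctf-factors). Their algorithm fails when a factor is inconsistent or when the experiments do not identify it.

In all of this work a unit is used once. Some systems can be reset, such as a simulator with a stored random seed, or a subject with stable responses in a crossover trial without carryover [11]. If every variable can be manipulated, enough repetitions reveal everything about the unit. The question becomes nontrivial when repetition is combined with the surrogate experiments of [1]:

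> *Which surrogate experiments, repeated on the same units, identify layer 3?*

For concreteness, consider the diagrams in Figure 1.

| Diagram | Edges | Manipulable variables |
|---|---|---|
| (a) | $X\to M\to Y,\ X\to Y,\ E\to M,\ X\leftrightarrow M$ | $X,E$ |
| (b) | $X\to W\to M\to Y,\ W\leftrightarrow Y$ | $X$ |

*Figure 1: Two systems whose mediator $M$ cannot be manipulated.*

In (a), some units copy the encouragement $E$ into $M$. Repeated runs on those units reveal the whole mechanism of $Y$. These units are representative, because $Y$ is unconfounded.

In (b), every causal effect is identifiable from observation alone. Yet a unit whose $W$ ignores $X$ shows $Y$ at only one value of $M$, however often it is run. Other units cannot stand in for it, because $W$ and $Y$ are confounded.

Our contributions are as follows.

1. We give a necessary and sufficient graphical condition for identifying all nested counterfactuals over large prime-power domains. It covers every diagram with the designs of [5], and every design on a Markovian diagram (Section 3).
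2. We prove that no computable condition does the same for arbitrary diagrams and designs (Section 4).
3. We prove that identifying a single ctf-factor from two runs is PSPACE-hard. When the c-components are bidirected cliques, we give an exact criterion and show that the problem is PSPACE-complete (Section 5).

Full proofs are in the appendices.

### 1.1 Preliminaries

A causal diagram $\mathcal G$ is an acyclic graph on variables $\mathbf V$ with directed and bidirected edges. The parent set $\mathrm{pa}(V)$ excludes $V$. The *c-components* are the connected components of the bidirected part, and $\mathbf B(V)$ is the one containing $V$. A diagram without bidirected edges is *Markovian*. Every variable has domain $\{0,\dots,q-1\}$, with $q\ge2$.

A structural causal model (SCM) for $\mathcal G$ computes each variable from its parents and from mutually independent exogenous variables. Two variables share an exogenous argument exactly when a bidirected edge joins them. A function may ignore some of its arguments. A *unit* is a value of the exogenous variables.

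A *cell* is a pair $(V,p)$, where $p$ is a value of $\mathrm{pa}(V)$. The *table* $R$ of a unit assigns the potential response $V_p$ to each cell; this is the response-function representation of [13]. We write $R_{\mathbf B}$ for its restriction to the cells of $\mathbf B$, and $\Omega_{\mathbf B}$ for the set of all such restrictions. Tables of different c-components are independent.

A *partial table* $t$ assigns values to some cells. We write $\mathbf 1_t$ for the indicator that a table extends $t$, and $P(t)=E[\mathbf 1_t(R)]$. These probabilities are the ctf-factors of [1]. Every nested counterfactual, such as $Y_{x',M_x}$, is a function of $R$, obtained by recursive evaluation.

We consider *positive* models, in which every table has positive probability. All our counterexamples are positive, so they remain counterexamples without this assumption.

## 2 SCMs and Repeated Experiments

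Let $\mathcal Z$ be a nonempty collection of subsets of $\mathbf V$, called experiments.

**Definition 1 (Runs and transcripts).** A *run* is an intervention $do(\mathbf Z=\mathbf z)$ with $\mathbf Z\in\mathcal Z$. The *transcript* of a unit under $k$ runs is $(\mathbf V_{\mathbf z_1},\dots,\mathbf V_{\mathbf z_k})$. The *$k$-run data* are the distributions of the transcripts for all choices of $k$ runs.

**Definition 2 (Identification from repeated experiments).** A query is *identifiable from $k$ runs* if it has the same value in any two positive SCMs for $\mathcal G$ with the same $k$-run data. We say that $\mathcal Z$ *resolves* $\mathcal G$ at size $q$ if, for some $k$, the probability of every conjunction of nested counterfactual events is identifiable from $k$ runs.

For $k=1$, these are the data of [1]. Choosing runs adaptively adds nothing, since the probability of each adaptive history can be read from the $k$-run data. Since $P(R=r)$ is itself a ctf-factor, resolving $\mathcal G$ is equivalent to identifying the law of $R$.

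### 2.1 Tools for Reasoning about Repeated Runs

A run $do(\mathbf Z=\mathbf z)$ *reads* the cell $(V,p)$ if $V\notin\mathbf Z$ and the parents of $V$ take the value $p$ in that run. For a sequence of runs $\rho$ and a table $r$, let $\mathrm{rd}(\rho,r)$ be the restriction of $r$ to the cells read. Induction along a topological order gives

$$r'\text{ and }r\text{ have the same transcript under }\rho\iff r'\text{ extends }\mathrm{rd}(\rho,r).\tag{1}$$

**Definition 3 (Exposed table).** A partial table $t$ on a c-component $\mathbf B$ is *$k$-exposed* if $t=\mathrm{rd}(\rho,r)_{\mathbf B}$ for some $k$ runs $\rho$ and some table $r$.

**Lemma 1 (Exposure).** *Two positive SCMs for $\mathcal G$ have the same $k$-run data if and only if they agree on $P(t)$ for every $k$-exposed $t$. Explicitly, let $\tau=\mathrm{rd}(\rho,r)$, and let $\tau_{\le j}$ be its restriction to the first $j$ variables in a topological order. Then each $P(\tau_{\le j})$ is a marginal of the data, and*

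$$P(\tau_{\mathbf B})=\prod_{j:V_j\in\mathbf B}\frac{P(\tau_{\le j})}{P(\tau_{\le j-1})}.\tag{2}$$

This is the counterfactual factorization of [1] applied to transcripts. Its consequence here is that, when studying $\mathbf B$, we may choose the mechanisms outside $\mathbf B$ freely, by conditioning on the units that have them.

The next tool proves non-identifiability. For functions on $\Omega_{\mathbf B}$, write $\langle f,g\rangle=\sum_r f(r)g(r)$.

**Definition 4 (Witness).** A function $\delta:\Omega_{\mathbf B}\to\mathbb R$ is *balanced* if summing it over the table of any one $V\in\mathbf B$, with the other tables fixed, gives zero. It is a *$k$-witness* if it is also nonzero and $\langle\delta,\mathbf 1_t\rangle=0$ for every $k$-exposed $t$ on $\mathbf B$.

**Lemma 2 (Witnesses yield counterexamples).** *Let $\delta$ be a $k$-witness on a c-component $\mathbf B$, and let $t$ be a partial table on $\mathbf B$ with $\langle\delta,\mathbf 1_t\rangle\ne0$. Then $P(t)$ is not identifiable from $k$ runs. In particular, neither is the law of $R$.*

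*Proof outline.* We perturb the uniform law of $R_{\mathbf B}$ by a small multiple of $\delta$, using only confounders along a spanning tree of $\mathbf B$. Evans [14] used such directions to study tangent cones of latent-variable models. Appendix A realizes the perturbation exactly. ∎

## 3 Identification of All Counterfactuals

To learn the mechanism of $V$, the experiments must move its parents through all their joint values. Figure 1(b) suggests that they cannot rely on members of $\mathbf B(V)$ to pass the variation along.

**Definition 5 (Linked variable).** A directed path is *admissible* for $(V,\mathbf Z)$ if it starts in $\mathbf Z$ and its other vertices avoid $\mathbf Z\cup\mathbf B(V)$. Paths of length zero are allowed. The variable $V$ is *linked to $\mathbf Z$* if $V\notin\mathbf Z$ and there are pairwise vertex-disjoint admissible paths, one ending at each parent of $V$. It is *linked* if it is linked to some $\mathbf Z\in\mathcal Z$.

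A variable that starts a path in one experiment may interfere with another experiment in which it is left free.

**Definition 6 (Tame pair).** A variable $W$ is a *jammer* if both of the following hold:

- $W$ has a proper descendant in $\mathbf B(W)$;
- there are $\mathbf Z,\mathbf Z'\in\mathcal Z$ such that $W\in\mathbf Z\setminus\mathbf Z'$ and $W$ is a descendant of $\mathbf Z'$.

The pair $(\mathcal G,\mathcal Z)$ is *tame* if $\mathcal Z$ consists of all subsets of some set $\mathbf A$, or if there is no jammer.

For instance, a pair is tame if $\mathcal G$ is Markovian, or if no manipulable variable is an ancestor of another.

We use three parameters:

- $c$ is the largest size of a c-component.
- $d$ is the largest number of parents of a variable.
- $m$ is the maximum, over $V$, of the number of inclusion-maximal members of $\{\mathbf Z\in\mathcal Z:V\notin\mathbf Z\}$.

Thus $m\le|\mathcal Z|$, and $m=1$ when $\mathcal Z=2^{\mathbf A}$.

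**Theorem 1 (Disjoint-paths criterion).**

1. *If $q>m$ and some variable is not linked, then $\mathcal Z$ does not resolve $\mathcal G$.*
2. *Suppose that $(\mathcal G,\mathcal Z)$ is tame, every variable is linked, and $q$ is a product of prime powers each exceeding $c$. Then every nested counterfactual is identifiable from $c\,q^d$ runs.*
3. *With fewer than $q^d$ runs, some counterfactual is not identifiable.*

*Proof outline.* For part 1, make the other mechanisms of $\mathbf B(V)$ constant. Menger's theorem then shows that some cell of $V$ stays unread, which hides a parity of all its cells. The same parity proves part 3. For part 2, the paths for different members of a c-component may collide, yet one unit must serve them all. We condition on units whose outside mechanisms form a linear multicast code [15]. ∎

In Figure 1(a), the paths $X$ and $E\to M$ link $Y$, and the other variables are trivially linked. Adding $M\leftrightarrow Y$ destroys the second path. In Figure 1(b), the only path from $X$ to $M$ passes through $W\in\mathbf B(Y)$, so no number of runs suffices at any $q$.

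Algorithm 1 summarizes the procedure for tame pairs when $q$ meets the conditions of parts 1 and 2. Line 1 runs in polynomial time. The returned expression may be very large.

> **Algorithm 1: Resolve$(\mathcal G,\mathcal Z,q)$**
>
> 1. For each $V$, use maximum flow to find an experiment $\mathbf Z_V$ to which it is linked. If $\mathcal Z=2^{\mathbf A}$, test only $\mathbf A\setminus\{V\}$. If some $V$ has none, return **Fail**.
> 2. For each c-component $\mathbf B$, construct the outside tables and the runs of Appendix B.
> 3. For each $r_{\mathbf B}\in\Omega_{\mathbf B}$, obtain $P(r_{\mathbf B})$ from (2).
> 4. Return $P(R=r)=\prod_{\mathbf B}P(r_{\mathbf B})$.

**Corollary 1.** *For a tame pair, the following are equivalent and decidable in polynomial time:*

- *every variable is linked;*
- *$\mathcal Z$ resolves $\mathcal G$ at every sufficiently large prime power;*
- *$\mathcal Z$ resolves $\mathcal G$ at infinitely many sizes.*

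*If $\mathcal G$ is Markovian, the criterion is exact at every $q>m$, and when it holds the least sufficient number of runs is $q^d$.*

*Proof.* Apply Theorem 1, with $c=1$ in the Markovian case. ∎

The arithmetic condition in Theorem 1 cannot simply be deleted. The next example adapts a known multicast network [17].

**Proposition 1.** *There is a diagram with nine variables that is resolved by $\mathcal Z=2^{\{X_1,X_2\}}$ if and only if $q\notin\{2,6\}$.*

*Proof outline.* Exposing one of its c-components requires two orthogonal Latin squares of order $q$. ∎

## 4 Identification from Arbitrary Collections of Experiments

With one run, passing from the designs of [5] to arbitrary collections preserves an efficient graphical theory [6, 7]. With repeated runs, it does not.

**Definition 7 (Network).** A *network* is a directed acyclic graph with distinguished roots $X_1,\dots,X_n$, called messages, and distinct non-message sinks $D_1,\dots,D_\ell$. Sink $D_j$ demands a message $X_{i(j)}$. The network is *solvable at size $q$* if each non-message vertex can be assigned a $q$-valued function of its parents so that $D_j=X_{i(j)}$ for all $j$ and all $q$-valued messages.

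The usual formulation, with one symbol per edge, takes this form after introducing a vertex for each edge and each demand.

**Theorem 2 (Universality).** *From any network one can construct, in polynomial time, a pair $(\mathcal G,\mathcal Z)$ with the following property. For every $q\ge2$, $\mathcal Z$ resolves $\mathcal G$ at size $q$ if and only if the network is solvable at size $q$.*

*Proof outline.* One experiment forces the network to receive every message. A second lets jammers alter the undemanded messages at a single value of the demanded one, and requires the sink to range over all values regardless. Two permutations cannot differ at exactly one point. Hence the sink must ignore the undemanded messages. ∎

**Corollary 2.** *Given $(\mathcal G,\mathcal Z)$, it is undecidable whether $\mathcal Z$ resolves $\mathcal G$ at some size, and likewise at infinitely many sizes. There is a pair that is resolved exactly at the powers of two, and another that is resolved exactly at the odd sizes.*

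*Proof.* Li [19] proved that it is undecidable whether a network is solvable at some size $q\ge2$. A solution at size $q$ gives one at every power of $q$ by acting coordinatewise. Dougherty, Freiling and Zeger [20] gave networks solvable exactly at the powers of two and exactly at the odd sizes. Apply Theorem 2. ∎

## 5 Identification of a Single Counterfactual

An analyst may want only one query and have only two runs per unit. Let $L_{\mathbf B}$ be the linear span of the indicators of the $k$-exposed partial tables on $\mathbf B$.

**Proposition 2 (Span criterion).** *Let $g(R)$ be the indicator of a nested counterfactual event. If $g\in\bigotimes_{\mathbf B}L_{\mathbf B}$, then $E[g]$ is identifiable from $k$ runs. The converse holds if every c-component is a bidirected clique.*

Subtraction matters in this span. In Figure 1(b), two runs on $X$ reveal both $Y_{M=0}$ and $Y_{M=1}$ only for units whose $W$ responds to $X$. Nevertheless, they identify

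$$P(W_{X=0}=0,\,Y_{M=0}=y,\,Y_{M=1}=y')-P(W_{X=1}=0,\,Y_{M=0}=y,\,Y_{M=1}=y'),$$

because units with $W_{X=0}=W_{X=1}$ cancel. This is the cancellation behind complier effects [21]. Chains of such identities can simulate any polynomial-space computation.

**Theorem 3 (Two runs).** *Fix $q\ge2$. Given $\mathcal G$, a list $\mathcal Z$ and a ctf-factor, deciding whether the factor is identifiable from two runs is PSPACE-hard. The problem is PSPACE-complete for diagrams whose c-components are bidirected cliques.*

*Proof outline.* The subscripts of a ctf-factor encode a binary string, and each identity flips one bit under a local condition. One factor is exposed directly. The target is identifiable exactly when a sequence of flips reaches it. ∎

## 6 Relation with Counterfactual Data and Network Coding

The closest identification results are those of Raghavan and Bareinboim. They characterize the layer-3 distributions that can be sampled when each mechanism of a unit is used at most once [9], and they study identification from such data [10]. Two runs can read one mechanism at two inputs, so our data lie outside that class.

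Crossover designs for a single mediator, including designs with encouragement, appear in [11, 12]. For a single cause and effect, quantum queries identify pairs of potential responses [24]. Our results concern general diagrams with restricted interventions.

The determinant argument in Appendix B is the standard one for multicast coding [15]. Bounding the size of an image by a cut appears in [16]. The contributions here are the reduction of identification to coding, the exclusion of $\mathbf B(V)$ from the paths, and the constructions in Theorems 2 and 3.

## 7 Conclusions

For tame pairs, disjoint paths determine whether repeated surrogate experiments identify layer 3 (Theorem 1). For arbitrary pairs, the question contains network coding (Theorem 2). For a single query, two runs already make it PSPACE-hard (Theorem 3).

The positive results assume exact repeatability and condition on units that may be very rare, so they do not give efficient estimators. We have not determined all the domain sizes at which a tame pair is resolved, nor the exact complexity of the two-run problem for general c-components.

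## Appendix A: Proofs for Section 2

**Proof of Lemma 1.** A transcript produced by no table has probability zero. By (1), any other transcript has probability $P(\tau)=\prod_{\mathbf B}P(\tau_{\mathbf B})$, where $\tau=\mathrm{rd}(\rho,r)$. So the exposed factors determine the data.

Conversely, apply (1) to the first $j$ variables. It shows that $R$ extends $\tau_{\le j}$ exactly when its transcript agrees with that of $r$ on those variables. Thus $P(\tau_{\le j})$ is a marginal of the data, and it is positive. If $V_j\in\mathbf B$, the factors of the other c-components cancel in $P(\tau_{\le j})/P(\tau_{\le j-1})$. The remaining ratios telescope to (2). ∎

**Proof of Lemma 2.** Let $u$ be the uniform law on $\Omega_{\mathbf B}$. We construct an SCM in which $R_{\mathbf B}$ has law $u+\varepsilon\delta$, for a small $\varepsilon>0$.

Choose a bidirected spanning tree of $\mathbf B$ with root $V_0$. Identify each $\Omega_V$ with a cyclic group. For each $V\ne V_0$, place an independent uniform element of $\Omega_V$ on every edge of the tree path from $V$ to $V_0$. Call these elements the *$V$-labels*. The labels on an edge form the exogenous variable shared by its endpoints.

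A vertex $W\ne V_0$ *passes* if, for every $V$ whose path has $W$ as an interior vertex, the two $V$-labels adjacent to $W$ agree. Otherwise it *fails*. Tables are assigned as follows.

- A passing vertex $W$ uses its adjacent $W$-label.
- A failing vertex uses a private uniform table.
- The root sees one $V$-label $g_V$ for each $V\ne V_0$. It draws its table from $|\Omega_{V_0}|^{-1}+\eta\,\delta(\cdot,g)$. By balance, this is a distribution for small $\eta>0$.

Let $R'$ be the non-root tables and $F$ the set of failing vertices. Add a group element to all $V$-labels and to the private table of $V$. This preserves their joint law and $F$, and shifts only $R_V$ within $R'$. Hence $R'$ is uniform and independent of $F$. Therefore

$$P\big(R_{\mathbf B}=(r_0,r')\big)=u(r_0,r')+\eta\,E\big[\delta(r_0,g)\,\mathbf 1\{R'=r'\}\big].$$

Split the expectation according to $F$. If $F$ contains a vertex $W$, shift all $W$-labels but leave its private table unchanged. This preserves $F$ and $R'$, and shifts only $g_W$ within $g$. Averaging over the shifts gives zero, by balance. If $F=\emptyset$, then $g=R'$. The law is therefore $u+\varepsilon\delta$, with

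$$\varepsilon=\eta\,P(F=\emptyset)/|\Omega_{\mathbf B\setminus\{V_0\}}|>0.$$

Give the variables outside $\mathbf B$ independent uniform tables, and give unused bidirected edges ignored exogenous variables. For small $\eta$ this SCM is positive. By Lemma 1, it has the same $k$-run data as the SCM with $\eta=0$. Their values of $P(t)$ differ by $\varepsilon\langle\delta,\mathbf 1_t\rangle$. ∎

## Appendix B: Proofs for Section 3

Put $\sigma(0)=1$, $\sigma(1)=-1$, and $\sigma(a)=0$ otherwise. Define

$$\chi_V(r_V)=\prod_p\sigma\big(r(V,p)\big).$$

Summing $\chi_V$ over the value of any one cell gives zero. Consequently, if $\delta$ is $\chi_V$ times a function of the other tables, then

$$\langle\delta,\mathbf 1_t\rangle\ne0\ \Longrightarrow\ t\text{ assigns every cell of }V.\tag{3}$$

**Proof of Theorem 1, parts 1 and 3.** For a variable $V$, put $\mathbf B=\mathbf B(V)$ and

$$\delta=\chi_V\prod_{W\in\mathbf B\setminus\{V\}}\big(\mathbf 1\{r_W\equiv0\}-\mathbf 1\{r_W\equiv1\}\big).$$

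This function is nonzero and balanced. If $V$ has $d$ parents and $k<q^d$, then $k$ runs cannot read all its cells. By (3), $\delta$ is a $k$-witness, which proves part 3.

For part 1, let $V$ be a variable that is not linked, and let $k$ be arbitrary. Suppose $\langle\delta,\mathbf 1_t\rangle\ne0$ for some $t=\mathrm{rd}(\rho,r)_{\mathbf B}$. Then $\rho$ reads every cell of $V$. Moreover, each $t_W$ with $W\in\mathbf B\setminus\{V\}$ extends to a constant table. So $W$ takes a single value over all runs of $\rho$ that leave it free.

Assign each run that leaves $V$ free to a maximal member $\mathbf Z$ of $\{\mathbf Z\in\mathcal Z:V\notin\mathbf Z\}$ containing its intervention set. Fix such a $\mathbf Z$. The admissible paths are the paths from $\mathbf Z$ in the graph obtained by deleting $\mathbf B\setminus\mathbf Z$ and all edges into $\mathbf Z$. Since $V$ is not linked, Menger's theorem gives a set $\mathbf C$ with $|\mathbf C|<|\mathrm{pa}(V)|$ that meets every admissible path ending in $\mathrm{pa}(V)$.

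Take two runs assigned to $\mathbf Z$ that differ at a parent of $V$. Consider any proper ancestor of $V$ that differs between them and lies outside $\mathbf Z$. It is free in both runs, so it lies outside $\mathbf B$, and one of its parents also differs. Tracing backwards yields an admissible path on which the runs differ everywhere. In particular, they differ on $\mathbf C$.

The runs assigned to $\mathbf Z$ therefore read at most $q^{|\mathrm{pa}(V)|-1}$ cells of $V$. There are at most $m<q$ choices of $\mathbf Z$, so some cell is unread. This contradiction shows that $\delta$ is a $k$-witness for every $k$. Apply Lemma 2. ∎

**Proof of Theorem 1, part 2.** Fix a c-component $\mathbf B$. For each $V\in\mathbf B$, choose an experiment $\mathbf Z_V$ and a system of paths linking $V$ to it. If $\mathcal Z=2^{\mathbf A}$, take $\mathbf Z_V=\mathbf A\setminus\{V\}$. This is possible because each path can be shortened to start at its last vertex in $\mathbf A$.

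Let $\mathbf S$ consist of the members of $\mathbf B$ that start a chosen path. Tameness gives the following property:

> (∗) If $W\in\mathbf S\setminus\mathbf Z_V$ is a proper ancestor of $V$, its value under $do(\mathbf Z_V=\mathbf z)$ does not depend on $\mathbf z$.

Indeed, if $\mathcal Z=2^{\mathbf A}$, there is no such $W$. Otherwise $W$ is not a descendant of $\mathbf Z_V$, since it would then be a jammer.

Suppose first that $q>c$ is a prime power, and identify the domain with $\mathbb F_q$. Give each variable $N\notin\mathbf B$ the table

$$r(N,p)=\sum_{W\in\mathrm{pa}(N)\setminus(\mathbf B\setminus\mathbf S)}\lambda_{WN}\,p_W,$$

with coefficients to be chosen. Let $r_{\mathbf B}$ be arbitrary. For $V\in\mathbf B$, consider the runs that set the starting vertices of its paths to $x\in\mathbb F_q^{|\mathrm{pa}(V)|}$ and the rest of $\mathbf Z_V$ to zero.

We claim that each proper ancestor of $V$ in $\mathbf Z_V\cup\mathbf S\cup(\mathbf V\setminus\mathbf B)$ is affine in $x$. The coefficient of $x_j$ is the sum, over admissible paths from the $j$th starting vertex, of the product of the coefficients along the path. The claim is immediate on $\mathbf Z_V$. It follows from (∗) on $\mathbf S\setminus\mathbf Z_V$, and from the displayed tables, by induction, on the remaining variables.

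Every parent of $V$ ends an admissible path, so the claim applies to it. Thus the parents take the value

$$M_V(\lambda)\,x+b_V,$$

where $M_V$ is the square matrix of path sums and $b_V$ does not depend on $x$.

Setting the coefficients to one on the paths chosen for $V$, and to zero elsewhere, makes $M_V$ a permutation matrix. Hence $\det M_V$ is a nonzero polynomial. It has degree at most one in each coefficient. This is because a path through a given edge splits into a prefix and a suffix, so that edge's coefficient multiplies a matrix of rank at most one.

The polynomial $\prod_{V\in\mathbf B}\det M_V$ is thus nonzero and has degree at most $c<q$ in each variable. It is therefore nonzero at some point $\lambda$ over $\mathbb F_q$, where all the $M_V$ are invertible. If $q=\prod_i q_i$ with prime powers $q_i>c$, use the ring $\prod_i\mathbb F_{q_i}$ and choose $\lambda$ separately in each coordinate.

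Together, these $\sum_{V\in\mathbf B}q^{|\mathrm{pa}(V)|}\le c\,q^d$ runs read every cell of $\mathbf B$. Hence every complete table $r_{\mathbf B}$ is exposed. Lemma 1 identifies the law of each $R_{\mathbf B}$, and so the law of $R$. ∎

**Proof of Proposition 1.** Let $X_1,X_2$ be roots, and let $M_1,M_2$ be children of both. Add five sinks with parent sets

$$\{X_1,M_1\},\ \{X_2,M_1\},\ \{X_1,M_2\},\ \{X_2,M_2\},\ \{M_1,M_2\}.$$

Join the sinks by a bidirected path to form a c-component $\mathbf B$. Every table of each of the other four variables is exposed.

All cells of $\mathbf B$ can be read exactly when each of the five pairs takes all $q^2$ values as $(X_1,X_2)$ varies. This says that the tables of $M_1$ and $M_2$ are orthogonal Latin squares. If such squares exist, every $r_{\mathbf B}$ is exposed. If not, (3) shows that $\prod_{V\in\mathbf B}\chi_V$ is a $k$-witness for every $k$. Orthogonal Latin squares of order $q\ge2$ exist exactly when $q\notin\{2,6\}$ [18]. ∎

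## Appendix C: Proof of Theorem 2

**Construction.** Start with the network. For each demand $j$, write $i=i(j)$ and add:

- roots $\mathbf E^j=(E^j_1,\dots,E^j_n)$;
- a *bank* of variables $S^j_1,\dots,S^j_n$ with edges $S^j_h\to X_h$, where $S^j_i$ is a root and every other $S^j_h$ has parents $S^j_i$ and $\mathbf E^j$;
- a *tester* $Y_j$ with parents $X_1,\dots,X_n$;
- a tester $Y'_j$ with parents $D_j$ and $\mathbf E^j$.

Let $\mathbf T$ be the set of testers. Join the testers and the non-root bank variables by one bidirected path, forming a c-component $\mathbf B$. The experiments are $\mathbf V\setminus\{V\}$ for each $V\notin\mathbf T$, together with

$$\mathbf Z_j=\{S^j_1,\dots,S^j_n\}\cup(\mathbf T\setminus\{Y_j\}),\qquad \mathbf Z'_j=\{S^j_{i(j)}\}\cup\mathbf E^j\cup(\mathbf T\setminus\{Y'_j\}).$$

Only $\mathbf Z_j$ reads cells of $Y_j$, and only $\mathbf Z'_j$ reads cells of $Y'_j$.

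Fix a table $r$. Neither $\mathbf Z_j$ nor $\mathbf Z'_j$ touches another bank or its ancestors. So the other banks take the same values in all runs of these two experiments. In those runs,

$$X_h=\pi^j_h(S^j_h)\tag{4}$$

for functions $\pi^j_h$ that depend only on $r$. Arithmetic below is modulo $q$.

**If the network is solvable.** The experiments $\mathbf V\setminus\{V\}$ read all cells of all non-testers. In particular, they expose every table of every singleton c-component.

Let $r_{\mathbf B}$ be arbitrary. Choose the tables $X_h=\sum_jS^j_h$, and give the other network vertices the tables of a solution. Each $\pi^j_h$ is then a translation, so the runs of $\mathbf Z_j$ read all cells of $Y_j$. Under $\mathbf Z'_j$ we have $D_j=X_i=\pi^j_i(S^j_i)$, so these runs read all cells of $Y'_j$. Performing every available run thus exposes $r_{\mathbf B}$. By Lemma 1, $\mathcal Z$ resolves $\mathcal G$.

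**If the network is not solvable.** For a non-root bank variable $S=S^j_h$ and $a\in\{0,1\}$, define the table

$$J^a_S(s,e)=a+e_h\,\mathbf 1\{s=e_i\},$$

where $i=i(j)$, and $s,e$ are the values of $S^j_i,\mathbf E^j$. Put

$$\delta=\prod_{Y\in\mathbf T}\chi_Y\prod_{S\in\mathbf B\setminus\mathbf T}\big(\mathbf 1\{r_S=J^0_S\}-\mathbf 1\{r_S=J^1_S\}\big).$$

This function is nonzero and balanced. Suppose $\langle\delta,\mathbf 1_t\rangle\ne0$ for some $t=\mathrm{rd}(\rho,r)_{\mathbf B}$. By (3), every tester cell is read. Also, $t$ extends to a table in the support of $\delta$. By (1), we may assume that $r_{\mathbf B}$ is that table.

Fix $j$, and let $a=(a_h)_{h\ne i}$ record the superscripts of the tables in bank $j$. All cells of $Y_j$ are read, so each $\pi^j_h$ in (4) is onto and hence a permutation. Let $F(s_i,s_{-i})$ be the value of $D_j$ computed by the network tables of $r$ when $X_h=\pi^j_h(s_h)$ for all $h$.

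All cells of $Y'_j$ are also read. Therefore, for every $e$, the map

$$\varphi_e(s)=F\big(s,\ a+e_{-i}\,\mathbf 1\{s=e_i\}\big)$$

is onto and hence a permutation. It agrees with the permutation $\varphi_0(s)=F(s,a)$ at every $s\ne e_i$, so it also agrees at $s=e_i$. Thus

$$F(e_i,\ a+e_{-i})=\varphi_0(e_i)\quad\text{for all }e.$$

Consequently, for all message values, $D_j$ is a fixed permutation of $X_{i(j)}$. Compose the table of each sink $D_j$ with the inverse of its permutation. This solves the network, a contradiction.

Hence $\delta$ is a $k$-witness for every $k$. By Lemma 2, $\mathcal Z$ does not resolve $\mathcal G$. ∎

## Appendix D: Proofs for Section 5

**Proof of Proposition 2.** Sufficiency follows from Lemma 1 and independence of the c-components.

For necessity, note first that $1\in L_{\mathbf B}$. Indeed, with $\rho$ and the outside tables fixed, (1) shows that the extension sets of the resulting exposed tables partition $\Omega_{\mathbf B}$.

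Suppose $g\notin\bigotimes_{\mathbf B}L_{\mathbf B}$. Then some slice $g(\cdot,r_{-\mathbf B})$ lies outside $L_{\mathbf B}$. Choose $\delta\perp L_{\mathbf B}$ that is not orthogonal to this slice. Since $\delta\perp1$, both the uniform law $u$ and $u+\varepsilon\delta$ are positive laws on $\Omega_{\mathbf B}$ for small $\varepsilon$. Give the other components fixed positive laws close to the point masses specified by $r_{-\mathbf B}$.

One shared exogenous variable realizes any law on a clique, so these choices define two SCMs for $\mathcal G$. They have the same data by Lemma 1. By continuity, they have different values of $E[g]$. ∎

**Proof of Theorem 3.** We reduce from the following problem. A *rule* $(i,\beta)$ consists of an index $i\le n$ and a partial binary assignment $\beta$ not involving $i$. It permits flipping bit $i$ of any string that extends $\beta$. Given a list of rules and two strings $s^\circ,s^*$, we ask whether flips connect them.

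This problem is PSPACE-hard. Configuration-to-configuration reachability in nondeterministic constraint logic is PSPACE-complete on graphs of degree three [22]. There, bits are edge orientations, and a reversal is legal depending only on the at most four adjacent edges. At most sixteen rules per edge therefore describe the legal moves.

**Construction.** Index the rules by $e$. Add an index $e=0$, which has $\beta=s^\circ$ and no distinguished bit $i$. The diagram has:

- a root $X$, and paths $X\to W_j\to M_j\to Y_j$ for $j\le n$;
- two further children $H_0,H_1$ of $X$;
- a root $K_e$ for each $e$.

The variables $W_j,Y_j,H_b,K_e$ form a bidirected clique $\mathbf B$. For each $e$ and $b\in\{0,1\}$, the experiment $\mathbf Z_{e,b}$ consists of:

- $X$ and $H_{1-b}$;
- every $M_j$ with $j\ne i$, or every $M_j$ if $e=0$;
- every $W_j$ for which $\beta_j$ is defined and differs from $b$;
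- all $K_{e'}$ with $e'\ne e$ if $b=0$, and $K_e$ if $b=1$.

Let $\Phi$ consist of all cells $(Y_j,0)$ and $(Y_j,1)$, the cells $(H_0,0)$ and $(H_1,1)$, and the cell of each $K_e$. For a string $s$, let $t_s$ assign zero to every cell of

$$\Gamma_s=\Phi\cup\{(W_j,s_j):j\le n\}.$$

The query is $P(t_{s^*})$.

**Exposed tables containing $\Phi$.** Suppose two runs read all of $\Phi$. The cells of $H_0,H_1$ force one run to use some $\mathbf Z_{e,0}$ with $X=0$, and the other to use some $\mathbf Z_{e',1}$ with $X=1$. The cell of $K_{e'}$ forces $e=e'$. The cells read on $\mathbf B$ are then exactly

$$\Delta_e=\Phi\cup\{(W_j,b):b\in\{0,1\},\ \beta_j\text{ is undefined or equals }b\}.$$

If $e\ne0$, both $W_i$ and $M_i$ are free in both runs. Reading two cells of $Y_i$ therefore requires

$$t(W_i,0)\ne t(W_i,1).\tag{5}$$

Conversely, every partial table $t$ with domain $\Delta_e$ is exposed, provided that (5) holds when $e\ne0$. To expose it, let run $b$ set $X$ and the intervened $M_j$ to $b$. If $e\ne0$, also choose the table of $M_i$ to send $t(W_i,b)$ to $b$.

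**Connected strings.** Since $\Delta_0=\Gamma_{s^\circ}$, the table $t_{s^\circ}$ is exposed. Suppose rule $e$ takes $s$ to $s'$. Then $\mathbf 1_{t_s}-\mathbf 1_{t_{s'}}$ depends only on the cells in $\Delta_e$, and it vanishes when (5) fails. Hence it belongs to $L_{\mathbf B}$. Telescoping along a path from $s^\circ$ to $s^*$ shows that the query is identifiable.

**Disconnected strings.** Let $\mathcal K$ be the set of strings connected to $s^*$, and suppose $s^\circ\notin\mathcal K$. On $\{0,1\}$-valued tables put

$$\delta(r)=\sum_{s\in\mathcal K}\ \prod_{\gamma\in\Gamma_s}(-1)^{r(\gamma)},$$

and put $\delta=0$ elsewhere. Each $\Gamma_s$ contains a cell of every member of $\mathbf B$, so $\delta$ is balanced.

If $t$ takes a value outside $\{0,1\}$, then $\langle\delta,\mathbf 1_t\rangle=0$. Otherwise $\langle\delta,\mathbf 1_t\rangle$ is a positive multiple of

$$\sum_{s\in\mathcal K:\ \Gamma_s\subseteq\mathrm{dom}(t)}\ \prod_{\gamma\in\Gamma_s}(-1)^{t(\gamma)}.\tag{6}$$

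For $t=t_{s^*}$, this sum equals one. For an exposed $t$ there are three cases.

- If $t$ misses a cell of $\Phi$, the sum is empty.
- If its domain is $\Delta_0$, the sum is empty because $s^\circ\notin\mathcal K$.
- If its domain is $\Delta_e$ for a rule $(i,\beta)$ and (5) holds, the sum ranges over the strings in $\mathcal K$ that extend $\beta$. Flipping bit $i$ pairs these strings, and (5) gives paired terms opposite signs.

So $\delta$ is a 2-witness, and Lemma 2 shows that the query is not identifiable. This proves hardness.

**Membership for cliques.** By Proposition 2, a ctf-factor $P(t)$ is identifiable exactly when $\mathbf 1_{t_{\mathbf B}}\in L_{\mathbf B}$ for every $\mathbf B$.

The indicators of partial tables with only nonzero values form a basis of the functions on $\Omega_{\mathbf B}$. Any other indicator expands in this basis through

$$\mathbf 1\{r(\gamma)=0\}=1-\sum_{a\ne0}\mathbf 1\{r(\gamma)=a\}.$$

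Only basis elements with at most $\max(2|\mathbf V|,|t|)$ cells occur, and they have descriptions of polynomial length. Use them to index the rows of a matrix.

Index the columns by pairs of runs together with a candidate transcript. A candidate arises from a table exactly when it respects the interventions and never gives one cell two values. For such a candidate, the column is the expansion of its exposed indicator on $\mathbf B$. All other columns are zero.

This matrix has singly exponential size, and its entries lie in $\{0,\pm1\}$ and are computable in polynomial time. Membership in its column span is a comparison of two ranks. Rank over $\mathbb Q$ is computable in space polylogarithmic in the matrix size [23]. Recomputing entries when needed gives a polynomial-space algorithm. ∎
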